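# Limits of error certification for PINNs: Invisible pressure conditions, rigidity, and a repaired bound for Stokes flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hillebrecht and Unger derived an a posteriori error bound for physics-informed neural networks (PINNs) and applied it to Stokes flow past a cylinder in a two-dimensional channel. We study how far such certificates reach when incompressibility is only penalized. For a constant pressure drop, the end conditions $p-\kappa\partial_xv_1=p_{\rm b}$, $v_2=0$ define the same time-dependent flow for every $\kappa\in\mathbb R$. If $\kappa$ equals the viscosity, the exactly integrated $L^2$ loss bounds the velocity error. For every other $\kappa$, including the plain pressure condition, the loss has infimum zero on each fixed tanh architecture with at least two neurons per hidden layer, yet *every* minimizing sequence in that architecture has an asymptotic relative error of at least 100%. The proof rests on a rigidity theorem: no nonzero no-slip Stokes flow in this geometry is definable in the real exponential field. Penalizing the divergence on the open ends restores the certificate. For the zero-gradient outlet of the original benchmark, we show that tanh networks of unrestricted width can have nearly identical $L^2$ residuals and arbitrarily different velocities.

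## 1. Introduction

*Physics-informed neural networks* (PINNs) [RPK19] approximate the solution of a differential equation by minimizing its residuals. The result can be trusted only if small residuals force a small error. This is known for many linear problems, including steady Stokes flow with Dirichlet data [ZMM23]; see [MK26] for the Oseen equations.

For linear evolution equations, Hillebrecht and Unger [HU25, Thm. 3.1] bound the error by the residuals, the growth bound of a semigroup, and the norms of a boundary lifting; see also [HU26]. Their main application is Stokes flow past a cylinder. There, incompressibility is only penalized, so the network leaves the solenoidal state space of the Stokes semigroup. We ask how far the certificate can be extended to cover this situation. At an open end of the channel, the answer depends on how the boundary condition is written.

Let $K$ be an open disc of radius $R$ whose closure lies in $(0,L)\times(0,H)$, and put
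$$\Omega=\big((0,L)\times(0,H)\big)\setminus\overline K,\qquad \mathbb T=[0,T],\qquad Q=(0,T)\times\Omega .$$
The no-slip boundary $\Gamma_0$ consists of $\partial K$ and the walls $y=0,H$. The open boundary $\Gamma_1$ consists of $\Gamma_{\rm in}=\{x=0\}$ and $\Gamma_{\rm out}=\{x=L\}$. For a viscosity $\mu>0$ and $\kappa\in\mathbb R$, consider
$$
\left\{\;\begin{aligned}
\partial_t\mathbf v-\mu\Delta\mathbf v+\nabla p=0,\quad \nabla\cdot\mathbf v&=0&&\text{in }Q,\\
\mathbf v&=0&&\text{on }\mathbb T\times\Gamma_0,\\
v_2=0,\quad p-\kappa\,\partial_xv_1&=p_{\rm b}&&\text{on }\mathbb T\times\Gamma_1,\\
\mathbf v(0)&=0&&\text{in }\Omega,
\end{aligned}\right.\tag{1.1}
$$
where $p_{\rm b}=1$ on $\Gamma_{\rm in}$ and $p_{\rm b}=0$ on $\Gamma_{\rm out}$. The values $\kappa=0,\mu,2\mu$ prescribe the pressure, the normal do-nothing traction, and the physical normal stress, respectively. Since $\partial_xv_1=-\partial_yv_2=0$ on $\Gamma_1$, the solution does not depend on $\kappa$. It exists, is unique, and has $\mathbf v\neq0$ (Proposition 2.2).

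A pair $(\tilde{\mathbf v},\tilde p)$ that is smooth on $\overline Q$ has the residuals
$$\delta=\partial_t\tilde{\mathbf v}-\mu\Delta\tilde{\mathbf v}+\nabla\tilde p,\qquad \delta_{\rm div}=\nabla\cdot\tilde{\mathbf v},\qquad \delta_0=\tilde{\mathbf v}(0),$$
$$\delta_{\rm b}=\big(\tilde{\mathbf v}|_{\Gamma_0},\ \tilde v_2|_{\Gamma_1},\ (\tilde p-\kappa\partial_x\tilde v_1-p_{\rm b})|_{\Gamma_1}\big).$$
The *loss* $\mathcal L_\kappa$ is the sum of their $L^2$ norms over the respective domains. Squaring the terms or giving them fixed positive weights does not change when the loss tends to zero.

A *tanh architecture* is the family of fully connected networks $(t,x,y)\mapsto(\tilde{\mathbf v},\tilde p)$ with a fixed positive number of hidden tanh layers of fixed widths, an affine output layer, and unrestricted parameters.

**Theorem 1.1.** *Let $(\mathbf v,p)$ solve (1.1).*

1. *There is $C=C(\Omega,\mu,\kappa)$ such that every smooth pair satisfies*
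$$\|\tilde{\mathbf v}-\mathbf v\|_{L^2(Q)}\le C\Big(\mathcal L_\kappa+|\kappa-\mu|\,\|\nabla\cdot\tilde{\mathbf v}\|_{L^2(\mathbb T\times\Gamma_1)}\Big).$$
2. *Let $\kappa\ne\mu$, and fix a tanh architecture with at least two neurons in each hidden layer. Then $\inf\mathcal L_\kappa=0$ on this architecture. Every sequence of its networks with $\mathcal L_\kappa\to0$ satisfies*
$$\liminf_{n\to\infty}\frac{\|\tilde{\mathbf v}_n-\mathbf v\|_{L^2(Q)}}{\|\mathbf v\|_{L^2(Q)}}\ge1 .$$

Thus exactly one of these equivalent boundary conditions gives a certifiable loss. For all others, global optimization in a fixed architecture, however large, is asymptotically no better than predicting that the fluid does not move. Our contributions are the following.

1. Theorem 3.1 extends the certificate of [HU25] to (1.1) with penalized incompressibility.
2. Theorem 3.3, the main technical result, shows that every no-slip Stokes flow in $\Omega$ that is definable in the real exponential field vanishes. This applies to all $L^2$ limits of tanh networks of fixed size.
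3. Section 4.1 hides the pressure drop in a layer made of two neurons, which completes Theorem 1.1. The failure persists when the divergence is measured in $L^q$ with $q<\infty$ or in $H^s$ with $0\le s<1/2$. It disappears for $q=\infty$ or $s>1/2$.
4. Theorem 4.3 treats the boundary conditions of [HU25, Sec. 4.2]. No locally bounded function of the $L^2$ residuals and their time derivatives bounds the error of all tanh networks there.

Earlier failure results for PINNs exploit finitely many collocation points [DBB25, Lan26], nonlinear equations in high dimension [WLHW22], or discontinuous coefficients [LZ23]. Problem (1.1) is linear, has constant coefficients and a strong solution, and its loss is integrated exactly. Limits missing from a fixed architecture are studied in [PRV21, Fer26]. In [KGDJ25], o-minimality is used to show that parameters can diverge while the network approaches the *correct* target. We know of no earlier example of this kind in which all minimizing sequences miss the solution, for arbitrarily large architectures.

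Several tools are classical. Theorem 3.1 combines Fattorini's substitution [Fat68] with transposition, as in [Ray10, ZMM23]. The role of the do-nothing traction in weak formulations is well known [HRT96], and so is the importance of the divergence norm in least-squares methods [BG09]. Our layers use the freedom that underlies the gauge method [EL03]. The complex characteristic coordinates in Section 3.2 go back to Lewy and Vekua [Lew59, Vek67].

**Notation.** Unmarked norms and inner products of functions are those of $L^2(\Omega)$, and $\mathbf n=(n_1,n_2)$ is the outer normal. A *caloric* distribution is a solution of $\partial_tw=\Delta w$. It is smooth, and analytic in space. Hence it vanishes on $I\times G$, with $G$ connected, if it vanishes on $I\times G'$ for a nonempty open $G'\subset G$. Extension by zero gives the same conclusion if it has zero Cauchy data on a smooth piece of $\partial G$.

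## 2. Prerequisites

### 2.1. Well-posedness of the channel problem

Pressure conditions of this type are classical [CMP94]. We record the regularity that we need. Let
$$\mathcal V=\{\varphi\in H^1(\Omega)^2:\ \nabla\cdot\varphi=0,\ \varphi|_{\Gamma_0}=0,\ \varphi_2|_{\Gamma_1}=0\}.$$
Let $Z$ be its closure in $L^2(\Omega)^2$, and let $\Pi$ be the orthogonal projection onto $Z$. The form $\mu(\nabla\cdot,\nabla\cdot)$ of the full velocity gradients on $\mathcal V$ defines a self-adjoint operator $A$ on $Z$ with compact resolvent and smallest eigenvalue $\lambda>0$.

**Lemma 2.1.** *For $\mathbf f\in L^2(\Omega)^2$, put $\varphi=A^{-1}\Pi\mathbf f$. There is a unique $\rho\in H^1(\Omega)$ with*
$$-\mu\Delta\varphi+\nabla\rho=\mathbf f\ \text{ in }\Omega,\qquad \rho=0\ \text{ on }\Gamma_1 .$$
*Moreover, $\|\varphi\|_{H^2}+\|\rho\|_{H^1}\le C\|\mathbf f\|$, and $\partial_x\varphi_1=0$ on $\Gamma_1$.*

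*Proof.* Reflect across $x=0$, extending $f_1$ evenly and $f_2$ oddly, and continue $2L$-periodically. The periodic channel has a smooth boundary. Its no-slip Stokes problem therefore has a unique periodic solution in $H^2\times H^1$ with mean-zero pressure, and the stated estimate holds [Tem77, Ch. I].

By uniqueness, $\varphi_1$ is even and $\varphi_2,\rho$ are odd, about both $x=0$ and $x=L$. This gives the conditions on $\Gamma_1$. Integration by parts identifies the restriction to $\Omega$ with $A^{-1}\Pi\mathbf f$. ∎

**Proposition 2.2.** *Problem (1.1) has a unique solution with $\mathbf v\in C^1(\mathbb T;L^2)\cap C(\mathbb T;H^2)$ and $p\in C(\mathbb T;H^1)$. Its velocity is nonzero.*

*Proof.* Subtract $1-x/L$ from the pressure. By Lemma 2.1, the problem becomes $\dot{\mathbf v}+A\mathbf v=\mathbf g$, $\mathbf v(0)=0$, where $\mathbf g=\Pi(1/L,0)$. Its solution $\mathbf v(t)=\int_0^te^{-sA}\mathbf g\,ds$ has the stated regularity. For $\varphi\in\mathcal V$, the number $(\mathbf g,\varphi)$ is the flux of $\varphi$ through the channel. Hence $\mathbf g\ne0$. ∎

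### 2.2. Limits of networks of fixed size

**Definition 2.3.** A subset of $\mathbb R^m$ is *definable* if it is described by a first-order formula in $+,\cdot,<,\exp$ and real constants. A function is definable if its graph is. A *definable architecture* is a definable map $(\theta,t,x,y)\mapsto(\tilde{\mathbf v},\tilde p)$ on $\mathbb R^k\times\mathbb R^3$ that is smooth in $(t,x,y)$.

Every tanh architecture is definable, as are those with sigmoid, softplus, or swish activations. Derivatives of definable functions are definable. We use four published facts.

- **(D1)** In a definable family of subsets of $\mathbb R$, the number of connected components is bounded [Wil96, Dri98].
- **(D2)** A definable function on an open set is real-analytic outside a relatively closed null set [DM94].
- **(D3)** Let $S\subset\mathbb R^k\times\mathbb R^m$ be definable, let $\theta_n\in\mathbb R^k$, and let $\mathcal U$ be an ultrafilter on $\mathbb N$. Then $\{X:\{n:(\theta_n,X)\in S\}\in\mathcal U\}$ is definable. This is the Marker–Steinhorn theorem over $\mathbb R$ [MS94].
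- **(D4)** If a holomorphic function $f$ on a disc has definable real and imaginary parts, then these are semialgebraic. This is Bianconi's theorem [Bia05].

In (D4), restricting to a horizontal segment and using the identity theorem shows that $f$ is algebraic over $\mathbb C(z)$.

**Lemma 2.4.** *Let $\tilde{\mathbf v}_n$ belong to one definable architecture and be bounded in $L^2(Q)^2$. Then a subsequence converges almost everywhere and weakly to a definable field.*

*Proof.* Let $w_n$ be a component of $\tilde{\mathbf v}_n$. Apply (D1) to the sets where a partial derivative is positive or negative. It follows that $\arctan w_n$ has uniformly bounded variation on all lines parallel to a coordinate axis. So $\arctan w_n$ is bounded in $W^{1,1}$ of a box containing $Q$.

By compactness, a subsequence of $w_n$ converges almost everywhere in $[-\infty,\infty]$. By Fatou's lemma the limit lies in $L^2(Q)$, and by boundedness it is also the weak limit.

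Apply (D3), with a free ultrafilter, to the sets $\{(X,c):w_n(X)<c\}$. The pointwise ultralimit of this subsequence, set to zero where it is infinite, is then definable. It agrees with the limit almost everywhere. ∎

## 3. Error estimation and rigidity of no-slip flows

### 3.1. A certificate with penalized incompressibility

We collect the divergence and boundary residuals in
$$\mathbf r=(\delta_{\rm div},\mathbf r_0,r_\tau,r_{\rm n})\in U:=L^2(\Omega)\times L^2(\Gamma_0)^2\times L^2(\Gamma_1)\times L^2(\Gamma_1),$$
where $\mathbf r_0=\tilde{\mathbf v}|_{\Gamma_0}$, $r_\tau=\tilde v_2|_{\Gamma_1}$, and
$$r_{\rm n}=\big(\tilde p-\kappa\partial_x\tilde v_1-p_{\rm b}+(\kappa-\mu)\nabla\cdot\tilde{\mathbf v}\big)\big|_{\Gamma_1}.$$
With $(\varphi,\rho)$ from Lemma 2.1, define a lifting $\mathfrak D_0:U\to L^2(\Omega)^2$ by
$$
\begin{aligned}
(\mathfrak D_0\mathbf r,\mathbf f)={}&-(\rho,\delta_{\rm div})+\int_{\Gamma_0}(\rho\mathbf n-\mu\partial_{\mathbf n}\varphi)\cdot\mathbf r_0\\
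&-\int_{\Gamma_1}n_1\Big[\big(\mu\partial_x\varphi_2+(\kappa-\mu)\partial_y\varphi_1\big)r_\tau+\varphi_1r_{\rm n}\Big].
\end{aligned}
$$
It is bounded by Lemma 2.1 and the trace theorem.

**Theorem 3.1.** *For every $\kappa$ and every smooth pair, the error $\mathbf e=\tilde{\mathbf v}-\mathbf v$ satisfies*
$$
\begin{aligned}
\|\mathbf e(t)\|\le{}&\|\mathfrak D_0\|\,\|\mathbf r(t)\|_U+e^{-\lambda t}\|\delta_0-\mathfrak D_0\mathbf r(0)\|\\
&+\int_0^te^{-\lambda(t-s)}\big(\|\delta(s)\|+\|\mathfrak D_0\|\,\|\dot{\mathbf r}(s)\|_U\big)\,ds
\end{aligned}\tag{3.1}
$$
*and*
$$\|\mathbf e\|_{L^2(Q)}\le(2\lambda)^{-1/2}\|\delta_0\|+\lambda^{-1}\|\delta\|_{L^2(Q)}+\|\mathfrak D_0\|\,\|\mathbf r\|_{L^2(\mathbb T;U)}.\tag{3.2}$$

*Proof.* Put $\pi=\tilde p-p$. Green's formula gives
$$
\begin{aligned}
(\mathbf e,\mathbf f)={}&(-\mu\Delta\mathbf e+\nabla\pi,\varphi)-(\rho,\delta_{\rm div})+\int_{\Gamma_0}(\rho\mathbf n-\mu\partial_{\mathbf n}\varphi)\cdot\mathbf r_0\\
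&-\int_{\Gamma_1}n_1\big[\mu\,\partial_x\varphi_2\,r_\tau+\varphi_1(\pi-\mu\partial_xe_1)\big].
\end{aligned}
$$
On $\Gamma_1$ we have $\pi-\mu\partial_xe_1=r_{\rm n}-(\kappa-\mu)\partial_yr_\tau$. Integrate by parts along $\Gamma_1$, using $\varphi_1=0$ at the corners. This yields
$$\xi:=\mathbf e-\mathfrak D_0\mathbf r=A^{-1}\Pi(\delta-\dot{\mathbf e}).$$
Hence $\dot\xi+A\xi=\Pi\delta-\Pi\mathfrak D_0\dot{\mathbf r}$, and Duhamel's formula proves (3.1).

For (3.2), expand in an orthonormal eigenbasis of $A$. The coefficients $c_j$ of $\Pi\mathbf e$ satisfy
$$\dot c_j+\lambda_jc_j=(\Pi\delta)_j+\lambda_j(\Pi\mathfrak D_0\mathbf r)_j .$$
By Young's inequality, $\delta_0$ and $\delta$ contribute at most the first two terms of (3.2). The kernel $\lambda_je^{-\lambda_jt}$ has integral at most one, so the remaining part of $\Pi\mathbf e$ has norm at most $\|\Pi\mathfrak D_0\mathbf r\|_{L^2(Q)}$. This part is orthogonal to $(I-\Pi)\mathbf e=(I-\Pi)\mathfrak D_0\mathbf r$, and (3.2) follows. ∎

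Estimate (3.1) has the form of [HU25, Thm. 3.1] with $M=1$ and $\omega=-\lambda$. Estimate (3.2) proves Theorem 1.1(1).

### 3.2. Rigidity

**Definition 3.2.** A field $\mathbf u\in L^2(Q)^2$ is a *no-slip flow* if
$$\int_Q\mathbf u\cdot\nabla\chi=0,\qquad\int_Q\mathbf u\cdot(\partial_t\varphi+\mu\Delta\varphi)=0\tag{3.3}$$
for all $\chi,\varphi$ that are smooth on $\overline Q$, vanish near $t=0,T$ and near $x=0,L$, and satisfy $\nabla\cdot\varphi=0$ and $\varphi|_{\Gamma_0}=0$.

No initial, inlet, or outlet condition is imposed. In particular, steady flows are included.

**Theorem 3.3.** *Every definable no-slip flow vanishes almost everywhere.*

The proof shows that the pressure gradient is algebraic in space. Repeated reflection between the two walls makes it entire, and hence polynomial. The cylinder then excludes all nonzero flows. The obstacle is essential, since Poiseuille flow in an empty channel is polynomial.

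We rescale time so that $\mu=1$. By (3.3), the zero extension of a no-slip flow to $(0,L)\times\mathbb R$ is solenoidal. Thus $\mathbf u=(\psi_y,-\psi_x)$, where $\psi\in L^2(\mathbb T;H^1)$ is spatially constant on each component of $\Gamma_0$. The distribution
$$q:=\Delta\psi-\psi_t$$
is harmonic in space. The first lemma recovers classical boundary values.

**Lemma 3.4.** *Convolve $\psi$ with a smooth compactly supported kernel, either in $(t,x)$ near a flat wall or in time and polar angle near $\partial K$. Where it is defined, the result is smooth up to that boundary, and its spatial gradient vanishes there.*

*Proof.* Call the result $\psi$ again. All its temporal and tangential derivatives are $H^1$ in the normal variable, with values in $L^2_{\rm loc}$ of the other variables. The equation $\Delta^2\psi=\Delta\psi_t$ expresses the fourth normal derivative through normal derivatives of order at most three of such functions. Thus $H^k$ regularity of all of them implies $H^{k+1}$ regularity, and $\psi$ is smooth up to the boundary.

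By translation or rotation invariance, (3.3) still holds locally. Test with $\varphi=(\eta_y,-\eta_x)$, where $\eta$ and $\nabla\eta$ vanish on the boundary. Integration by parts leaves $\iint\partial_{\mathbf n}\psi\,\partial_{\mathbf n}^2\eta=0$, integrated over time and the boundary. Since $\partial_{\mathbf n}^2\eta$ is arbitrary, $\partial_{\mathbf n}\psi=0$. The tangential derivative vanishes because $\psi$ is constant along the boundary. ∎

The second lemma is proved in Appendix A.

**Lemma 3.5.** *Let $D\subset\mathbb C$ be a disc, let $\tau+H\le\ell$, and let $h$ be holomorphic on $D\times\{\operatorname{Im}z<\ell\}$. Let $a(t,x,y)$ be smooth on $D\times\{\operatorname{Im}x<\tau\}\times[0,H]$ and holomorphic in $(t,x)$. Suppose that, for one choice of sign,*
$$\Delta a-a_t=h(t,x\pm iy),\qquad a=0\ \text{ for }y=0,H .$$
*Then $a$ extends to $\{t\in D,\ 0\le y\le H,\ \operatorname{Im}x\pm y<\ell\}$, smoothly and holomorphically in $(t,x)$.*

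*Proof of Theorem 3.3.* Write $z=x+iy$ and $\zeta=x-iy$, so that $\partial_z=\frac12(\partial_x-i\partial_y)$, $\partial_\zeta=\frac12(\partial_x+i\partial_y)$, and $\Delta=4\partial_z\partial_\zeta$. The distribution
$$f:=-\partial_zq=\tfrac12(\Delta-\partial_t)(u_2+iu_1)$$
is holomorphic in $z$, and $(\Delta-\partial_t)u_2=f+\bar f$.

We show that every open time interval contains an open interval $I$ with $\mathbf u=0$ almost everywhere on $I\times\Omega$. By (D2), this proves the theorem.

*Step 1: algebraic continuation.* By (D2), we can choose $I$ in the given interval and a disc $B\subset\Omega$ to the right of the cylinder such that $\mathbf u$ is analytic on $I\times B$. There $f$ is analytic and definable. After shrinking $I$ and $B$, it extends holomorphically to $D\times B$, where $D$ is a complex disc with diameter $I$.

By (D4), $f(t,\cdot)$ is algebraic for each $t\in I$. So for some $N_0$, the functions $z^jf^k$ with $0\le j,k\le N_0$ are linearly dependent for uncountably many $t$. Their Wronskian in $z$ then vanishes on $D\times B$. Hence they are linearly dependent over the constants of $\partial_z$, which are the meromorphic functions of $t$.

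Let $P(t;z,w)$ be an irreducible polynomial in $(z,w)$ over this field with $P(t;z,f)=0$, and let $N$ be its degree in $z$. The product $d(t;z)$ of its leading coefficient and its discriminant in $w$ is a nonzero polynomial in $z$. Replace $D$ by a small disc about a real point at which the coefficients of $P$ are holomorphic and the leading coefficient of $d$ is nonzero. Shrink $I$ accordingly. For $t\in D$, the zeros of $d(t;\cdot)$ then lie in a fixed finite number of discs, which we can make as small as we wish.

Choose a strip $\Sigma=\{x_1<\operatorname{Re}z<x_2\}$ that avoids these discs, with $(x_1,x_2)$ in the projection of $B$. Choose $\sigma>0$ such that the discs lie in $\{|\operatorname{Im}z|<\sigma\}$. The set
$$W=\Sigma\cup\{|\operatorname{Im}z|>\sigma\}$$
is simply connected, and the roots of $P$ form an unramified covering of $D\times W$. Hence $f$ continues holomorphically from $D\times(B\cap\Sigma)$ to $D\times W$. Put $g(t,z)=\overline{f(\bar t,\bar z)}$ on the same set. By the identity theorem,
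$$\Delta u_2-\partial_tu_2=f(t,z)+g(t,\zeta)\quad\text{in }Q':=I\times(x_1,x_2)\times(0,H).\tag{3.4}$$

*Step 2: continuation of the velocity.* We now let $x$ be complex, with $x\in X:=\Sigma\cup\{\operatorname{Im}x<-\sigma-H\}$. For $0\le y\le H$, the segment from $\zeta$ to $z$ lies in $W$. Define $V=\sum_{m\ge0}V_m$, where
$$V_m=\frac{(-1/4)^{m+1}}{m!\,(m+1)!}\int_\zeta^z(z-s)^m(s-\zeta)^m\,\partial_t^m\big[(s-\zeta)f(t,s)+(z-s)g(t,s)\big]\,ds .$$
Cauchy's estimates bound the $m$-th time derivatives locally by $m!\,C^{m+1}$. The series therefore defines a holomorphic function near $D\times X\times[0,H]$.

Differentiation gives $\Delta V_0=f(t,z)+g(t,\zeta)$ and $\Delta V_m=\partial_tV_{m-1}$. Also, $V_m=O(y^2)$. Hence
$$\Delta V-V_t=f(t,z)+g(t,\zeta),\qquad V=V_y=0\ \text{ at }y=0 .\tag{3.5}$$

By (3.4), $u_2-V$ is caloric in $Q'$. By Lemma 3.4, its mollifications in $(t,x)$ have zero Cauchy data at $y=0$. Thus $u_2=V$ in $Q'$. Lemma 3.4 at the upper wall now gives $V=V_y=0$ at $y=H$ for real $(t,x)$. By the identity theorem, this holds on all of $D\times X$.

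*Step 3: reflection between the walls.* The functions $a_+=\partial_zV$ and $a_-=\partial_\zeta V$ vanish on both walls and satisfy
$$\Delta a_+-\partial_ta_+=f'(t,x+iy),\qquad\Delta a_--\partial_ta_-=g'(t,x-iy).$$
Here primes denote derivatives in the second argument. Since $V_t=0$ on the walls, (3.5) gives
$$f(t,x+iH)=4\,\partial_za_-(t,x,H)-g(t,x-iH),\tag{3.6}$$
$$g(t,x)=4\,\partial_\zeta a_+(t,x,0)-f(t,x).\tag{3.7}$$

Suppose that $f$ and $g$ extend holomorphically from $D\times\{\operatorname{Im}z<-\sigma\}$ to $D\times\{\operatorname{Im}z<\ell\}$. This holds for $\ell=-\sigma$. Lemma 3.5, with $\tau=-\sigma-H$, extends $a_-$ to $\{\operatorname{Im}x-y<\ell\}$. The right-hand side of (3.6) is then holomorphic for $\operatorname{Im}x<\ell+H$. So $f$ extends to $\operatorname{Im}z<\ell+2H$.

Lemma 3.5 next extends $a_+$ to $\{\operatorname{Im}x+y<\ell+2H\}$, and (3.7) extends $g$ to $\operatorname{Im}z<\ell+2H$.

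By induction, $f$ extends to $D\times\mathbb C$. The relation $P(t;z,f)=0$ gives $f(t,z)=O(|z|^N)$. By Liouville's theorem, $f(t,\cdot)$ is a polynomial of degree at most $N$.

*Step 4: the stream function is a polynomial.* Since $\Omega$ is connected, the original distribution $f$ equals this polynomial on $I\times\Omega$. The series $V$ is now defined for all $x$ and is a polynomial of degree at most $N$ in $x$. The difference $u_2-V$ is caloric on $I\times\Omega$ and vanishes on $Q'$. Hence $\psi_x=-V$ on $I\times\Omega$.

Mollify $\psi$ in time. It suffices to show that each such mollification has zero spatial gradient. Now $q$ is smooth and is a harmonic polynomial of degree at most $N+1$ in space. Since $\psi+\int q\,dt$ is caloric, $\psi$ is analytic in space.

Move the origin to the centre of $K$, and choose $R'>R$ such that the annulus $R<r<R'$ lies in $\Omega$. For $|m|>N+1$, the $m$-th angular Fourier component of $\psi$ is caloric there. By Lemma 3.4 it has zero Cauchy data on $\partial K$, so it vanishes. Fix $t$. On each circle of radius $r\in(R,R')$ we therefore have
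$$\psi=E_r(y)+x\,O_r(y),$$
with polynomials $E_r,O_r$ of degree at most $N+1$.

In the horizontal strip $R<y<R'$, which misses the cylinder, $\psi$ is a polynomial in $x$. Write it there as
$$\psi=E(x^2,y)+x\,O(x^2,y),$$
where $E$ and $O$ are polynomials of degree at most $N+1$ in their first argument. Fix $R''\in(R,R')$. For $R<y<R''<r<R'$, comparing the two expressions at $x=\pm\sqrt{r^2-y^2}$ gives
$$E(r^2-y^2,y)=E_r(y),\qquad O(r^2-y^2,y)=O_r(y).$$
The left-hand sides are polynomials in $r^2$. Lagrange interpolation at $N+2$ radii shows that they are polynomials in $(r^2,y)$ jointly. Substituting $r^2=x^2+y^2$, we see that $\psi(t,\cdot)$ is a polynomial on an open set. By analyticity it is a polynomial on $\Omega$, of degree bounded independently of $t$.

*Step 5: conclusion.* Regard $\psi$ as a polynomial on the whole plane. Its gradient vanishes on $\partial K$ by Lemma 3.4. The function $\omega=\Delta\psi$ is caloric, so $\partial_t^k\omega=\Delta^k\omega=0$ for large $k$.

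Suppose that $\partial_t^{k+1}\omega=0$. Then $\partial_t^k\psi$ is biharmonic in $K$ and has zero gradient on $\partial K$. By uniqueness for the clamped disc, it is constant in space. In particular, $\partial_t^k\omega=0$. Descending to $k=0$ gives $\nabla\psi=0$. ∎

We return to general $\mu$.

**Corollary 3.6.** *Let $(\tilde{\mathbf v}_n,\tilde p_n)$ belong to one definable architecture. Suppose that the momentum residuals, the divergences, and the traces $\tilde{\mathbf v}_n|_{\mathbb T\times\Gamma_0}$ tend to zero in $L^1$. Then every $L^2(Q)$-bounded subsequence of $\tilde{\mathbf v}_n$ tends to zero weakly and in measure. Moreover,*
$$\liminf_{n\to\infty}\|\tilde{\mathbf v}_n-\mathbf w\|_{L^2(Q)}\ge\|\mathbf w\|_{L^2(Q)}\qquad\text{for every }\mathbf w\in L^2(Q)^2 .$$

*Proof.* For test functions as in Definition 3.2, every smooth pair satisfies
$$\int_Q\tilde{\mathbf v}\cdot\nabla\chi=\int_{\mathbb T\times\Gamma_0}\chi\,\tilde{\mathbf v}\cdot\mathbf n-\int_Q\chi\,\delta_{\rm div},$$
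$$\int_Q\tilde{\mathbf v}\cdot(\partial_t\varphi+\mu\Delta\varphi)=\mu\int_{\mathbb T\times\Gamma_0}\tilde{\mathbf v}\cdot\partial_{\mathbf n}\varphi-\int_Q\delta\cdot\varphi .$$
Thus every limit provided by Lemma 2.4 is a definable no-slip flow, and it vanishes by Theorem 3.3. This proves the first claim. If the lower limit is finite, a subsequence attaining it is bounded. Weak lower semicontinuity of the norm then proves the second claim. ∎

## 4. Examples

For any smooth $\phi$, the pair
$$\big(\nabla\phi,\ \mu\Delta\phi-\partial_t\phi\big)\tag{4.1}$$
has zero momentum residual. If $\phi$ has size $\varepsilon^2$ and varies in a layer of width $\varepsilon$ at an open end, its velocity and divergence are small in $L^2$. It nevertheless changes the boundary values of $\partial_xv_1$ and $p$ by amounts of order one, in the ratio $1:\mu$. Both examples use this observation.

### 4.1. Pressure-driven flow

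*Proof of Theorem 1.1(2).* Put $\alpha=1/(\mu-\kappa)$ and $s=x/\varepsilon$. Consider the network with two neurons
$$\tilde{\mathbf v}_\varepsilon=\big(\alpha\varepsilon(\tanh s-1),\,0\big),\qquad\tilde p_\varepsilon=\alpha\mu\,\frac{\tanh(s+\varepsilon^2)-\tanh s}{\varepsilon^2}.\tag{4.2}$$
Taylor's formula gives, uniformly on $\overline Q$,
$$\tilde p_\varepsilon=\alpha\mu\operatorname{sech}^2s+O(\varepsilon^2),\qquad\partial_x\tilde p_\varepsilon=\mu\,\partial_x^2\tilde v_{\varepsilon,1}+O(\varepsilon).$$
The momentum, no-slip, and initial residuals are therefore $O(\varepsilon)$. Next,
$$\tilde p_\varepsilon-\kappa\partial_x\tilde v_{\varepsilon,1}=\operatorname{sech}^2s+O(\varepsilon^2),$$
which equals $p_{\rm b}+O(\varepsilon^2)$ at both ends. Finally, $\delta_{\rm div}=\alpha\operatorname{sech}^2(x/\varepsilon)$ has $L^2$ norm $O(\varepsilon^{1/2})$. Hence $\mathcal L_\kappa=O(\varepsilon^{1/2})$.

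In a wider architecture, give the unused neurons zero weights. In a deeper one, pass the two values through the remaining layers by $w\mapsto\tanh(\eta w)/\eta$. This map tends to the identity in $C^2$ on compact sets as $\eta\to0$. Thus $\inf\mathcal L_\kappa=0$ in every case. The error bound is Corollary 3.6 with $\mathbf w=\mathbf v$. ∎

The networks (4.2) show that the constant $1$ in Theorem 1.1(2) is optimal. The theorem also applies to exact minimizers of constrained or regularized problems.

**Corollary 4.1.** *In the setting of Theorem 1.1(2), let $c<1$. For all sufficiently large $\Theta$, every global minimizer of $\mathcal L_\kappa$ over the parameters $|\theta|\le\Theta$ has relative error greater than $c$. The same holds for every global minimizer of $\mathcal L_\kappa+\beta|\theta|^2$ when $\beta>0$ is sufficiently small.*

*Proof.* Minimizers exist by continuity and compactness. Since $\inf\mathcal L_\kappa=0$, their losses tend to zero as $\Theta\to\infty$ or $\beta\to0$. Apply Theorem 1.1(2). ∎

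**Remark 4.2.** The networks (4.2) do not depend on time. Adding time derivatives of the boundary residual to the loss, as suggested in [HU25, Rem. 3.2], therefore changes nothing.

Their divergence is $O(\varepsilon^{1/q})$ in $L^q$ and, by interpolation, $O(\varepsilon^{1/2-s})$ in $L^2(\mathbb T;H^s)$ for $0\le s\le1$. Corollary 3.6 needs only $L^1$ convergence. So Theorem 1.1(2) holds for every $L^q$ loss with $1\le q<\infty$, and also with the divergence measured in $L^2(\mathbb T;H^s)$ for $0\le s<1/2$. If the divergence term of $\mathcal L_\kappa$ is instead measured in $L^\infty(Q)$, or in $L^2(\mathbb T;H^s)$ with $s>1/2$, it controls its own trace. Theorem 1.1(1) then gives a certificate for every $\kappa$.

### 4.2. The zero-gradient outlet

The benchmark in [HU25, Sec. 4.2] prescribes the velocity on $\Gamma_0\cup\Gamma_{\rm in}$ and has the outlet residual $\partial_x\tilde{\mathbf v}$. Up to the fixed inflow data, its residuals are
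$$\mathcal R(\tilde{\mathbf v},\tilde p)=\big(\delta,\ \delta_{\rm div},\ \tilde{\mathbf v}|_{\Gamma_0\cup\Gamma_{\rm in}},\ \partial_x\tilde{\mathbf v}|_{\Gamma_{\rm out}},\ \delta_0\big).$$
We measure the first four entries in $C^1(\mathbb T;L^2)$ and the last in $L^2$.

**Theorem 4.3.** *Let $a\in C_c^\infty((0,T]\times(0,H))$ satisfy $\int_0^Ha(t,y)\,dy=0$ for all $t$. There is a Stokes flow $\mathbf w\in C^\infty(\mathbb T;H^2)$ with $w_1=a$ on $\Gamma_{\rm out}$ that has the following property. For every smooth pair $(\tilde{\mathbf v},\tilde p)$, there are tanh networks, of widths depending on $n$, with*
$$\mathcal R(\tilde{\mathbf v}_n,\tilde p_n)\to\mathcal R(\tilde{\mathbf v},\tilde p),\qquad\tilde{\mathbf v}_n\to\tilde{\mathbf v}+\mathbf w\ \text{ in }C(\mathbb T;L^2).$$
*Consequently, for $t\in(0,T]$ and any reference field $\mathbf v(t)\in L^2(\Omega)^2$, no locally bounded function of $\mathcal R$ bounds the $L^2$ error at time $t$ for all tanh networks.*

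*Proof.* Let $\chi(x)$ be a smooth cutoff that equals one near $L$ and is supported to the right of the cylinder. Let $\mathbf w_0$ have the stream function $\chi(x)\int_0^ya(t,\eta)\,d\eta$.

Reflect $\Omega$ across $x=L$. Extend $\mu\Delta\mathbf w_0-\partial_t\mathbf w_0$ with odd first and even second component. Let $(\mathbf b,\pi)$ solve the no-slip Stokes problem on the doubled domain with this force and zero initial value. The boundary is smooth apart from convex corners, so the stationary problem has $H^2\times H^1$ regularity [KO76, Tem77]. The force is smooth in time and vanishes near $t=0$. Hence $(\mathbf b,\pi)\in C^\infty(\mathbb T;H^2\times H^1)$.

By symmetry, $b_1=\partial_xb_2=0$ on $\Gamma_{\rm out}$. Thus $\mathbf w=\mathbf w_0+\mathbf b$ has $w_1=a$ there, and all entries of $\mathcal R(\mathbf w,\pi)$ vanish except $\partial_xw_1|_{\Gamma_{\rm out}}$.

Approximate this trace in $C^1(\mathbb T;L^2)$ by some $\vartheta\in C_c^\infty((0,T]\times(0,H))$. Take $\gamma\in C_c^\infty(\mathbb R)$ with $\gamma(s)=s^2/2$ near zero, and insert
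$$\phi_\varepsilon=-\varepsilon^2\gamma\big((x-L)/\varepsilon\big)\,\vartheta(t,y)$$
into (4.1). For small $\varepsilon$, the momentum, Dirichlet, and initial entries of $\mathcal R$ vanish for this pair. Its velocity is $O(\varepsilon)$, its divergence is $O(\varepsilon^{1/2})$ in $C^1(\mathbb T;L^2)$, and $\partial_x\nabla\phi_\varepsilon=(-\vartheta,0)$ on $\Gamma_{\rm out}$.

Adding it to $(\mathbf w,\pi)$ gives pairs with arbitrarily small $\mathcal R$ and velocity arbitrarily close to $\mathbf w$. Now add $(\tilde{\mathbf v},\tilde p)$ and approximate the sum in $C^2(\mathbb T;H^2\times H^1)$, first by smooth functions and then by networks. This is possible because tanh networks are dense in $C^k$ on compact sets for every $k$ [HSW90].

For the last claim, choose $a(t,\cdot)\ne0$, so that $\mathbf w(t)\ne0$. Then multiply $a$ and $\mathbf w$ by an arbitrarily large constant. ∎

## 5. Discussion

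For the family (1.1), the certificate of [HU25] extends to penalized incompressibility with the usual residuals exactly when $\kappa=\mu$. The practical remedy is simple: penalize $\tilde p-\mu\partial_x\tilde v_1-p_{\rm b}$ instead of $\tilde p-p_{\rm b}$, or also penalize the divergence on the open ends. By Theorem 3.1 and Corollary 3.6, either repaired loss has a positive infimum on each fixed definable architecture. Driving it to zero requires larger networks.

The order of limits in Theorem 1.1(2) matters. By Proposition 2.2 and density, networks of growing width can approach the true solution with $\mathcal L_\kappa\to0$. Within any one architecture, however, all networks with relative error at most $c<1$ have loss above a positive threshold, while nearly motionless ones fall below it. Our proof does not estimate this threshold, and it does not predict whether a particular optimizer reaches it.

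Our results do not contradict the abstract theorem of [HU25], which assumes that the approximation lies in the state space of the semigroup. Nor do they concern the particular network trained there, whose harmonic features fall outside our assumptions. Sine and GELU activations are also not covered by the rigidity argument. Extensions to these architectures, to three dimensions, and to the Navier–Stokes equations remain open.

## Appendix A. Proof of the continuation lemma

In the imaginary $x$-direction, the equation of Lemma 3.5 is a wave equation, and $\partial_t$ can be treated as a perturbation.

Extend $a$ and the right-hand side to odd $2H$-periodic functions of $y$, and call the extended right-hand side $\hat h(t,x,y)$. Put $\langle y\rangle=\operatorname{dist}(y,2H\mathbb Z)$. For a parameter $x_0$ with $\operatorname{Im}x_0<\tau$, consider
$$b_{ss}-b_{yy}=-\partial_tb-\hat h(t,x_0+is,y),\qquad b|_{s=0}=a(t,x_0,y),\qquad b_s|_{s=0}=i\,a_x(t,x_0,y)\tag{A.1}$$
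on the set
$$\Lambda=\{(s,y):\ s\ge0,\ \operatorname{Im}x_0+s\pm\langle y\rangle<\ell\}.$$
The source is defined and locally bounded there. Since $\langle\cdot\rangle$ is 1-Lipschitz, $\Lambda$ contains the backward cone $\{(s',y'):s'\ge0,\ |y'-y|\le s-s'\}$ of each of its points.

Let $b_0$ be d'Alembert's solution of (A.1) without the term $\partial_tb$. Let $Jw$ denote one half of the integral of $w$ over the backward cone. Then (A.1) takes the form
$$b=b_0-J\partial_tb .$$
We have $|J^mw|\le s^{2m}\sup|w|/(2m)!$, where the supremum is over the cone. Cauchy's estimates give $|\partial_t^mb_0|\le m!\,C^{m+1}$ locally uniformly for $t\in D$. Therefore
$$b=\sum_{m\ge0}(-J\partial_t)^mb_0$$
converges locally uniformly, with no need to shrink $D$. The sum $b(t,x_0;s,y)$ is continuous, and holomorphic in $(t,x_0)$.

When $\operatorname{Im}x_0+s<\tau$, the function $a(t,x_0+is,y)$ also solves (A.1). Its odd extension is $C^1$ with locally bounded second derivatives, because $a$ vanishes on the walls. It therefore satisfies the same integral equation. Iterating that equation with the bounds above shows that it equals $b$.

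Fix $s>\ell+H-\tau$. For $0\le y\le H$, the function
$$(t,x,y)\mapsto b(t,x-is;s,y)$$
is defined on $\{\operatorname{Im}x\pm y<\ell\}$ and agrees with $a$ for $\operatorname{Im}x<\tau$. It is continuous and holomorphic in $(t,x)$, so all its derivatives in $t$ and $x$ are continuous. By the identity theorem in $x$, the equation $a_{yy}=a_t-a_{xx}+h$ persists in the sense of distributions in $y$. This gives smoothness in $y$ up to the walls and proves Lemma 3.5. ∎
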